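# Limits of neural Stein control variates beyond log-concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much variance a neural Stein control variate can remove when the target need not be log-concave. We work in fixed dimension $d$, with a bounded integrand, exponential tails and a sampler that contracts in $L^2$. The integrand and the score are $s$-Hölder, $s>1$, with polynomially growing norms. Up to logarithmic factors, a network with $q$ weights reduces the asymptotic variance to the averaged autocovariance of the *Langevin diffusion* at time $q^{2s/d}$. After an arbitrarily small random perturbation of the potential, no network of this size and logarithmic depth does better. Neither does any training algorithm that evaluates the potential $q$ times. Consequently, Gaussian tails and exact sampling guarantee no polynomial rate. We also find sharp thresholds for network size and training sample size near a two-component Gaussian mixture in dimension $d\ge2$.

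**Keywords:** variance reduction, MCMC, neural networks, Stein operator, lower bounds, metastability.

## 1. Introduction

Let $\pi\propto e^{-U}$ be a density on $\mathbb R^d$. When $\pi(f)$ is estimated by an average along a Markov chain with kernel $\mathsf P$, the error is governed by the asymptotic variance
$$V_\infty(f)=\pi(\tilde f^2)+2\sum_{k\ge1}\pi(\tilde f\,\mathsf P^k\tilde f),\qquad \tilde f=f-\pi(f).$$
A common way to lower it is to subtract a Stein control variate [1, 11, 12, 15, 16],
$$\mathcal L\varphi=\Delta\varphi-\langle\nabla U,\nabla\varphi\rangle .$$

Belomestny, Goldman, Naumov and Samsonov [5] obtained rates when $\varphi$ is a network with rectified cubic (ReCU) activation. They assume that $U$ is strongly convex, that $f$ is bounded, that $f$ and $\nabla U$ have Hölder smoothness $s=\beta+1$, and that the chain is geometrically ergodic and satisfies a recurrence condition. Up to logarithms, they bound the approximation error $\inf_\varphi V_\infty(f-\mathcal L\varphi)$ over networks with $q$ weights by $q^{-\beta/d}$. They bound the variance after $n$ training steps by $n^{-\beta/(2\beta+d)}$.

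In [5], convexity is motivated by the need to control a truncation bias, and two of the three experiments use non-convex potentials. One might therefore expect light tails and a good sampler to suffice. We show that they do not, and we identify what takes the place of convexity.

Our main result is Theorem 1. Let $\mathcal R(t)$ be the stationary autocovariance of $f$ under the Langevin diffusion, averaged over an exponential lag with mean $t$. Under the smoothness, tail and mixing assumptions of Section 4, and for networks of sufficiently large fixed depth,
$$\inf_{\varphi\text{ with }q\text{ weights}}V_\infty(f-\mathcal L\varphi)=\mathcal R\big(q^{2s/d}\big)\,(\log q)^{O(1)}.\tag{1.1}$$
The upper bound holds for every such potential. The lower bound holds almost surely after an arbitrarily small random perturbation of it. Thus the control variate inherits the metastability of the Langevin diffusion even when the sampler produces independent draws.

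The reason is that $\pi\mathcal L\varphi$ is the divergence of the flux $\pi\nabla\varphi$. To cancel $f$, this flux must cross regions of low density, where $\nabla\varphi$ is then large. Any detail of $\nabla U$ that the network fails to resolve is multiplied by this large gradient.

We work out two examples.

* For potentials lying between $|x|^2$ and $\kappa|x|^2$, the worst-case exponent in $q$ is $(2s/d)/\max(1,\kappa-1)$. If quartic growth is allowed, no polynomial rate holds (Theorem 2).
* Near a mixture of two Gaussians with Langevin relaxation time about $\tau$, in dimension $d\ge2$, the critical network size is $\tau^{d/(2s)}$. The critical number of exact training samples is much larger, namely $\tau^{1+\max(1,\,d/(2s))}$. It never falls below $\tau^2$, however large $s$ is (Theorem 3).

The closest earlier work is that of Koehler, Heckett and Risteski [9], who relate the efficiency of score matching to Poincaré and isoperimetric constants. The insensitivity of score-based methods to separated modes is also described in [18]. These works do not give rates for control variates. Classical lower bounds for integration [2], and their versions for regression-adjusted control variates [6], vary the integrand under a fixed measure. Here the integrand is fixed and known, and the bound depends on the geometry of the individual target. Our proof uses the established method of bounding approximation errors by counting sign patterns [10, 17, 19]. We apply it at all scales at once, to a residual in which the unknown signs multiply the network's own gradient.

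Section 2 fixes notation, Section 3 introduces $\mathcal R$, and Section 4 lists the assumptions. Section 5 states the main theorem, Section 6 treats the examples, and Section 7 concludes. Proofs are in Section 8. The appendices contain the elliptic estimates and the facts about networks.

## 2. Notations and definitions

We fix $d\ge1$, $s>1$ and $D\ge0$. Unless stated otherwise, $C$ is a positive constant that depends only on $(d,s,D)$ and may change from line to line.

**Norms.** Put $A_R=(-R,R)^d$. We write $B_r(x)$ for a Euclidean ball, $|E|$ for the Lebesgue measure of a set, and $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$. The space $H^1(\pi)$ consists of the functions $v$ with $v,\nabla v\in L^2(\pi)$. We set $\operatorname{Var}_\pi(h)=\inf_c\|h-c\|_\pi^2\in[0,\infty]$.

**Smoothness classes.** Let $k$ be the largest integer strictly below $s$. As in [5], $\|h\|_{\mathcal H^s(\Omega)}$ is the maximum of the sup-norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. Distances are capped at one, and vector fields are treated componentwise. The default domain is $\mathbb R^d$.

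**Networks.** $\mathsf{NN}(L,q)$ is the set of feedforward networks with activation $\sigma(x)=(x\vee0)^3$, at most $L$ hidden layers, and at most $q$ non-zero weights and shifts. Unlike [5], we allow arbitrary real weights. These networks are $C^2$ functions.

## 3. Stein control variates and the Langevin autocovariance

The first-order Stein operator is $\mathcal S\Psi=\operatorname{div}\Psi-\langle\nabla U,\Psi\rangle$, so $\mathcal L\varphi=\mathcal S\nabla\varphi$. For $\Psi\in C^1$ and compactly supported $v\in C^1$,
$$\pi(v\,\mathcal S\Psi)=-\pi(\langle\nabla v,\Psi\rangle).\tag{3.1}$$

Let $(Y_t)$ be the stationary diffusion $dY_t=-\nabla U(Y_t)\,dt+\sqrt2\,dB_t$, whose generator is $\mathcal L$. For $|f|\le1$ define
$$\mathcal R(t)=\int_0^\infty e^{-y}\operatorname{cov}\big(f(Y_0),f(Y_{ty})\big)\,dy=\pi(fu_t),\qquad u_t=(I-t\mathcal L)^{-1}\tilde f .$$
Since the resolvent is a Markov operator preserving $\pi$, we have $|u_t|\le2$ and $\pi(u_t)=0$. The weak form of the resolvent equation and the Cauchy–Schwarz inequality give
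$$\mathcal R(t)=\|u_t\|_\pi^2+t\|\nabla u_t\|_\pi^2=\max_{0\neq v\in H^1(\pi)}\frac{\pi(\tilde fv)^2}{\|v\|_\pi^2+t\|\nabla v\|_\pi^2}.\tag{3.2}$$
Hence $\mathcal R\le1$, $\mathcal R(t)$ is non-increasing, and $t\mathcal R(t)$ is non-decreasing. If $\pi$ has Poincaré constant $C_P$, then $\mathcal R(t)\le C_P/t$.

The function $\varphi_t=-tu_t$ is a regularised solution of the Poisson equation:
$$\tilde f-\mathcal L\varphi_t=u_t,\qquad |\varphi_t|\le2t,\qquad\|\nabla\varphi_t\|_\pi^2\le t\mathcal R(t).\tag{3.3}$$

## 4. Assumptions

Our assumption on the pair $(U,f)$ has one parameter $M\ge1$.

**(A$_M$)** We have $|f|\le1$ and $\operatorname{Var}_\pi(f)\ge1/M$. For all $R\ge1$,
$$\|f\|_{\mathcal H^s(A_R)}\vee\|\nabla U\|_{\mathcal H^s(A_R)}\le MR^D,\qquad \pi(A_R^c)\le Me^{-R/M}.$$

For a normalised non-constant $f$, this is assumption (AUF) of [5] with strong convexity weakened to a tail bound. Adding to $U$ a function of $\mathcal H^{s+1}$-norm at most one changes the density by a factor in $[e^{-2},e^2]$. The new pair therefore satisfies (A$_{8M}$).

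**Markov chain assumption.**

**(SG)** There is $\rho<1$ such that $\|\mathsf Ph\|_\pi\le\rho\|h\|_\pi$ whenever $\pi(h)=0$.

This holds for independent sampling and for reversible geometrically ergodic chains [13]. It implies
$$\frac{1-\rho}{1+\rho}\operatorname{Var}_\pi(h)\le V_\infty(h)\le\frac{1+\rho}{1-\rho}\operatorname{Var}_\pi(h).\tag{4.1}$$
Indeed, with $\hat h=\sum_{k\ge0}\mathsf P^k\tilde h$ we have $V_\infty(h)=\|\hat h\|_\pi^2-\|\mathsf P\hat h\|_\pi^2$, while $\|\tilde h\|_\pi$ lies between $\|\hat h\|_\pi-\|\mathsf P\hat h\|_\pi$ and $\|\hat h\|_\pi+\|\mathsf P\hat h\|_\pi$. We therefore state all results for $\operatorname{Var}_\pi$, and write
$$\mathcal V_L(q)=\inf_{\varphi\in\mathsf{NN}(L,q)}\operatorname{Var}_\pi(f-\mathcal L\varphi).$$

**Random perturbation.** No lower bound can hold for every pair, since $\tilde f$ may equal $\mathcal L\varphi$ for a small network. We exclude such coincidences by perturbing $U$. Fix $b_1,\dots,b_d\in C_c^\infty((-\frac12,\frac32)^d)$ with $b_i(y)=y_i$ on $[0,1]^d$. With independent uniform signs $\omega_{k,i,j}$, put
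$$\xi(x)=c_0\sum_{k\ge1}k^{-2}2^{-k(s+1)}\sum_{i=1}^d\sum_{j\in\mathbb Z^d}\omega_{k,i,j}\,b_i(2^kx-j).$$
The $k$-th term has $\mathcal H^{s+1}$-norm at most $Cc_0k^{-2}$. We choose $c_0=c_0(d,s)>0$ so that $\|\xi\|_{\mathcal H^{s+1}}\le1$ always.

**Training algorithms.** An *algorithm with budget $q$* knows $f$ and the law of $U$. It receives $q$ independent draws from $\pi$, evaluates $(U,\nabla U)$ at $q$ adaptively chosen points, and returns some $\varphi\in C^2(\mathbb R^d)$. It may be randomised, and its computation is unrestricted. This covers, for instance, empirical spectral variance minimisation over any class fixed in advance, along a Metropolis–Hastings trajectory that costs $q$ evaluations.

## 5. Variance reduction rates without convexity

**Theorem 1.** *There are $C_1,L_0,q_0$, depending only on $(d,s,D)$, with the following property. Let $(U_0,f)$ satisfy (A$_M$), let $q\ge q_0$, and put*
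$$\Lambda=M\log q,\qquad t_\pm=\Lambda^{\pm C_1}q^{2s/d}.$$
*Below, $\pi$, $\mathcal L$, $\mathcal S$ and $\mathcal R$ refer to the potential $U$.*

*(i) If $\|U-U_0\|_{\mathcal H^{s+1}}\le1$ and $t_-\ge1$, then some compactly supported $\varphi\in\mathsf{NN}(L_0,q)$ satisfies*
$$\operatorname{Var}_\pi(f-\mathcal L\varphi)\le2\,\mathcal R(t_-).$$

*(ii) Let $U=U_0+\delta\xi$ with $\delta\in[1/M,1]$. With probability at least $1-e^{-q}$, every $\varphi\in\mathsf{NN}(\Lambda,q)$ satisfies*
$$\operatorname{Var}_\pi(f-\mathcal L\varphi)\ge(1-\Lambda^{-1})\,\mathcal R(t_+).\tag{5.1}$$

*(iii) For the same random $U$, the output of any algorithm with budget $q$ satisfies (5.1) with probability at least $1-e^{-q}$.*

*(iv) If $2s<d$, then (ii) and (iii) also hold for control variates $\mathcal S\Psi$, where $\Psi$ is an $\mathbb R^d$-valued network or a $C^1$ vector field returned by the algorithm.*

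Fix $(U_0,f)$, $\delta\in(0,1]$ and $L\ge L_0$, and take $M\ge1/\delta$. The Borel–Cantelli lemma and the monotonicity of $\mathcal R(t)$ and $t\mathcal R(t)$ show that almost surely
$$\mathcal V_L(q)=\mathcal R(q^{2s/d})(\log q)^{O(1)},\qquad q\to\infty.\tag{5.2}$$
Under (SG) this is (1.1).

**Remark 1.** If $U_0$ is strongly convex and $\delta$ is small, then $U$ is strongly convex and $\mathcal R(t)\asymp1/t$. So for the targets of [5], the worst-case order of $\mathcal V_L(q)$ is $q^{-2(\beta+1)/d}$, up to logarithms.

**Remark 2.** The proof of (5.1) uses the control variate only on $A_{R+2}$, where $R\le2\Lambda^3$ is any deterministic integer with $\pi(A_{R-1}^c)\le t_+^{-3}$. For Gaussian tails and $\log q\asymp\log n$, it therefore also covers the control variates of [5], which are truncated to $A_{\log n}$.

## 6. Examples

Throughout this section, $L\ge L_0$ is fixed and $D\ge4$.

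### 6.1. Targets with Gaussian tails

For $\kappa\ge1$, let $\mathcal G_\kappa$ be the set of pairs $(U,f)$ that satisfy (A$_M$) for some $M$ and
$$|x|^2-K\le U(x)\le\kappa|x|^2+K$$
for some $K$. Put
$$\gamma(\kappa)=\frac{2s}{d\,\max(1,\kappa-1)}.$$

**Theorem 2.** *As $q\to\infty$, the following hold.*

*(i) Every pair in $\mathcal G_\kappa$ satisfies $\mathcal V_L(q)\le q^{-\gamma(\kappa)+o(1)}$.*

*(ii) Some pair in $\mathcal G_\kappa$ satisfies $\mathcal V_L(q)\ge q^{-\gamma(\kappa)-o(1)}$.*

*(iii) Some pair satisfying (A$_M$) and $U(x)\ge|x|^2-1$ has $\mathcal V_L(q)\ge\exp(-C\sqrt{\log q})$.*

*In (ii) and (iii) one can take $f(x)=\tanh x_1$. For any sequence of algorithms with budgets $q$, the potentials can be chosen so that the variances of the outputs obey the same lower bounds almost surely.*

In particular, if $\kappa>1+2s(2\beta+d)/(\beta d)$, then no such algorithm attains the rate $n^{-\beta/(2\beta+d)}$ of [5] throughout $\mathcal G_\kappa$, even with exact samples.

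### 6.2. A mixture of two Gaussians

The equal mixture of $\mathcal N(\pm ae_1,I_d)$ has potential $U_a(x)=|x|^2/2-\log\cosh(ax_1)$. Put
$$f(x)=\tanh x_1,\qquad\tau=e^{a^2/2},\qquad\mathcal U_a=\{U:\|U-U_a\|_{\mathcal H^{s+1}}\le1/a\}.$$
As $a\to\infty$, $\operatorname{Var}_\pi(f)\to1$ uniformly on $\mathcal U_a$. In this example the algorithms know $\mathcal U_a$, and their outputs must have derivatives of order at most two that grow at most polynomially.

Suppose that $\lfloor\tau^\alpha\rfloor$ units of some resource are available, with $\alpha>0$ fixed. We call $\alpha^*$ its *critical exponent* if both of the following hold as $a\to\infty$.

* For $\alpha>\alpha^*$, one can achieve $\operatorname{Var}_\pi(f-\mathcal L\varphi)\to0$ in probability, uniformly over $U\in\mathcal U_a$.
* For $\alpha<\alpha^*$ and any method, there are $U\in\mathcal U_a$ for which $\operatorname{Var}_\pi(f-\mathcal L\varphi)\ge1-o(1)$ with probability tending to one.

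Below the threshold, no fixed fraction of the variance can be removed.

**Theorem 3.** *Let $d\ge2$. The critical exponents are as follows.*

| | Resource | $\alpha^*$ |
|---|---|---|
| (a) | weights of a network of depth at most $L$, chosen with full knowledge of $U$ | $d/(2s)$ |
| (b) | evaluations of $(U,\nabla U)$ at freely chosen points | $d/(2s)$ |
| (c) | independent draws from $\pi$, with $(U,\nabla U)$ observed only at these draws | $1+\max\{1,\,d/(2s)\}$ |

For $2s>d$, the obstruction in (c) lies away from the saddle point. It comes from an unvisited part of the hyperplane between the modes, far out in the tails.

## 7. Conclusion

In the setting of Theorem 1, the rate of variance reduction is determined by the decay of Langevin correlations, however well the sampler mixes. Theorem 3 adds that the target's own samples can be an exponentially wasteful training set.

The obstruction belongs to the Stein construction with $\varphi$ frozen after training. On $\mathcal U_a$, for example, $g=e^{U-U_a}f$ has mean zero and $|f-g|\le e^{1/a}-1$, but it uses the values of $U$ along the test chain.

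Our lower bounds use potentials of finite smoothness and say nothing about an individual analytic target. We have not treated general vector fields when $2s\ge d$. The algorithms in Theorem 3 are not claimed to be computationally efficient.

## 8. Proofs

### 8.1. Proof of Theorem 1

Since $\Lambda\ge\log q_0$, constant factors can be absorbed into powers of $\Lambda$. The constants $C$ do not depend on $C_1$, and $q_0$ is chosen last.

**Step 1. Preliminary bounds.** Take $R=\lceil\Lambda^3\rceil$. By (A$_{8M}$), for $q\ge q_0$,
$$\pi(A_{R-1}^c)\le e^{-\Lambda^2}\le t_+^{-3}.\tag{8.1}$$
The same assumption gives $\|\nabla f\|_\pi\le\Lambda^C$. Taking $v=\tilde f$ in (3.2) yields
$$t\mathcal R(t)\ge\mathcal R(1)\ge\Lambda^{-C},\qquad t\ge1.\tag{8.2}$$

Lemma 6 applies at every $x\in A_{R+3}$ with a common $H\le\Lambda^C$ and $\ell=1/(4H)$. Together with (3.2) and (8.2), it gives, for such $x$ and $t\ge1$,
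$$\pi(x)\le\Lambda^C\pi(B_1(x)),\qquad \sqrt{\pi(x)}\,|\nabla u_t(x)|\le\Lambda^C\big(t^{-1}+\|\nabla u_t\|_\pi\big)\le\Lambda^C\sqrt{\mathcal R(t)/t}.\tag{8.3}$$

Fix smooth cutoffs $\zeta,\chi$ with values in $[0,1]$ and derivatives bounded independently of $R$. We take $\zeta=1$ on $A_R$ with support in $A_{R+1}$, and $\chi=1$ on $A_{R+1}$ with support in $A_{R+2}$.

**Step 2. The upper bound.** Let $t=t_-$ and $\varphi=Q_h(\chi\varphi_t)$, where $Q_h$ is the spline operator of Lemma 7. With $h=CRq^{-1/d}$ we have $\varphi\in\mathsf{NN}(L_0,q)$. If $C_1$ is large, then $t_-\ge1$ forces $h\le\ell/C$, and $\varphi$ vanishes outside $A_{R+3}$.

Cover $A_{R+3}$ by balls $B_\ell(x)$ with $x\in A_{R+3}$, such that the balls $B_{4\ell}(x)$ have bounded overlap. If $x\in A_R$, then $\chi=1$ on $B_{4\ell}(x)$. Since $Q_h$ reproduces constants, Lemmas 6 and 7 give
$$\int_{B_\ell(x)}|\mathcal L(\varphi-\varphi_t)|^2d\pi\le\Lambda^Ch^{2s}\int_{B_{4\ell}(x)}(1+|\nabla\varphi_t|^2)\,d\pi .$$
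Each of the other balls lies in $A_{R-1}^c$. On such a ball the same lemmas give $\int_{B_\ell(x)}|\mathcal L\varphi|^2d\pi\le\Lambda^Ct^2\pi(B_\ell(x))$. Moreover, $|\mathcal L\varphi_t|\le4$ everywhere.

Summing, and using (3.3), (8.1) and (8.2), we get
$$\|\mathcal L(\varphi-\varphi_t)\|_\pi^2\le\Lambda^Cq^{-2s/d}\big(1+t\mathcal R(t)\big)\le\Lambda^{C-C_1}\mathcal R(t)\le\mathcal R(t)/9 .$$
Since $\|\tilde f-\mathcal L\varphi_t\|_\pi^2\le\mathcal R(t)$, part (i) follows.

**Step 3. The lower bounds.** Let $t=t_+$, $u=u_t$ and $\mathcal R=\mathcal R(t)$. Let $\Psi$ be $\nabla\varphi$ in (ii) and (iii), or the vector field in (iv). For $c\in\mathbb R$ put
$$r=f-c-\mathcal S\Psi,\qquad\mathcal E=\int_{A_{R+2}}r^2d\pi,\qquad G=|\Psi|\sqrt\pi,\qquad I=\int_{A_{R+1}}G\,dx.\tag{8.4}$$
It suffices to prove that $\mathcal E\ge(1-\Lambda^{-1})\mathcal R$ for every $c$, on the event of Lemma 4. We may assume $\mathcal E\le1$.

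Apply (3.1) with $v=\zeta$. As $\pi(\zeta)\ge1/2$, (8.3) gives $|c|\le4+\Lambda^CI$. Next, $\mathcal R=\pi((f-c)u)$, so (3.1) with $v=\zeta u$ gives
$$\mathcal R=\pi(\zeta ru)-\pi(\zeta\langle\Psi,\nabla u\rangle)-\pi(u\langle\Psi,\nabla\zeta\rangle)+\pi\big((1-\zeta)(f-c)u\big).$$
By (3.2), (8.1) and (8.3), the four terms are at most
$$\sqrt{\mathcal E\mathcal R},\qquad\Lambda^CI\sqrt{\mathcal R/t},\qquad\Lambda^CIt^{-3/2},\qquad(10+\Lambda^CI)t^{-3}.$$
Using (8.2), we conclude that
$$\sqrt{\mathcal R}\le\sqrt{\mathcal E}+\Lambda^C(I+t^{-1})\,t^{-1/2}.$$

Now insert the bound on $I$ from Lemma 5 and use $t^{-1/2}\le\Lambda^C\sqrt{\mathcal R}$. For every $\eta\in(0,1]$,
$$\sqrt{\mathcal R}\le\Big(1+(\Lambda/\eta)^Cq^{s/d}t^{-1/2}\Big)\sqrt{\mathcal E}+\Lambda^C(\eta+t^{-1})\sqrt{\mathcal R}.$$
Choose $\eta$ to be a large negative power of $\Lambda$, and then choose $C_1$ large. This makes both $(\Lambda/\eta)^Cq^{s/d}t^{-1/2}$ and $\Lambda^C(\eta+t^{-1})$ at most $1/(4\Lambda)$. Hence $\mathcal E\ge(1-\Lambda^{-1})\mathcal R$. ∎

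### 8.2. Proof of Theorem 2

Here constants may also depend on the pair $(U,f)$.

**Step 1. The upper bound.** Let $B=B_\varrho(0)$ with $\varrho\ge1$. A Gaussian measure restricted to a convex set satisfies Cheeger's inequality with a constant independent of the set [3, Section 8.5]:
$$\inf_m\int_B|v-m|e^{-|x|^2}dx\le C\int_B|\nabla v|e^{-|x|^2}dx .$$
Let $\bar v$ be the $\pi$-average of $v$ over $B$. Then $|\bar v|\le C\|v\|_\pi$, and $\int_B|v-\bar v|d\pi\le2\int_B|v-m|d\pi$ for every $m$. Using both bounds on $U$, we get
$$|\pi(\tilde fv)|\le2\pi(|v-\bar v|)\le C\|\nabla v\|_\pi\Big(\int_Be^{(\kappa-2)|x|^2}dx\Big)^{1/2}+C\|v\|_\pi\,\pi(B^c)^{1/2}.$$
By (3.2),
$$\mathcal R(t)\le C\varrho^d\big(t^{-1}e^{(\kappa-2)_+\varrho^2}+e^{-\varrho^2}\big).$$
Take $\varrho^2=\log t/\max(1,\kappa-1)$ and apply Theorem 1(i).

**Step 2. The lower bounds.** Let $\theta:\mathbb R\to[0,1]$ be smooth and 1-periodic, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\frac34]$. Take $f=\tanh x_1$ and
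$$U(x)=|x|^2+\theta(x_1)W(x_1)+\xi(x),$$
where $W(y)=(\kappa-1)y^2$ in (ii) and $W(y)=y^4$ in (iii). These pairs belong to the stated classes.

In (ii) with $\kappa\le2$, we use $\mathcal R(t)\ge\mathcal R(1)/t$. In the other cases, let $k$ be the least positive integer with $W(k)\ge\log t$. Let $v(x)$ equal $0$ for $x_1\le k$, equal $1$ for $x_1\ge k+\frac14$, and be linear in between. For large $t$ we have $\tilde f\ge1/C$ on the support of $v$, and
$$\|v\|_\pi^2\le\pi(v),\qquad\pi(v)\ge e^{-(k+1)^2}/C,\qquad t\|\nabla v\|_\pi^2\le Cte^{-k^2-W(k)}\le Ce^{-k^2}.$$
So (3.2) gives $\mathcal R(t)\ge e^{-k^2-4k}/C$. This is $t^{-1/(\kappa-1)-o(1)}$ in (ii) and $\exp(-(1+o(1))\sqrt{\log t})$ in (iii).

Theorem 1(ii) and (iii), with the Borel–Cantelli lemma and Fubini's theorem, now give the claims for almost every $\xi$. ∎

### 8.3. Proof of Theorem 3

The mixture density is $\pi_a=\nu\otimes\mathcal N(0,I_{d-1})$, where
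$$\nu(y)=(2\pi)^{-1/2}\tau^{-1}e^{-y^2/2}\cosh(ay).$$
On the slab $S=\{|x_1|\le1/a\}$ we have $\nu(x_1)\asymp1/\tau$. For $U\in\mathcal U_a$, the ratio $\pi/\pi_a$ lies in $[e^{-2/a},e^{2/a}]$. Put $v(x)=\max(-1,\min(1,ax_1))$ and $n=\lfloor\tau^\alpha\rfloor$.

**Step 1. Part (a) and the lower bound in (b).** Uniformly on $\mathcal U_a$, we have $\pi(\tilde fv)\to1$ and $\|\nabla v\|_\pi^2\le Ca/\tau$.

Muckenhoupt's criterion bounds the Poincaré constant of $\nu$ by
$$4\sup_{y>0}\int_y^\infty\nu\int_0^y\nu^{-1}\le Ca\tau,$$
where we used that $\nu$ is comparable to the $\mathcal N(a,1)$ density on $[0,\infty)$. Tensorisation and bounded perturbation transfer this bound to $\pi$; see [3, Chapter 4] for all three facts. By (3.2),
$$\frac{1-o(1)}{1+Cat/\tau}\le\mathcal R(t)\le\frac{Ca\tau}{t}.\tag{8.5}$$

The pair $(U_a,f)$ satisfies (A$_M$) with $M=a^C$, so $\Lambda=\tau^{o(1)}$. Theorem 1 with $\delta=1/a$, together with (8.5), proves (a) and the lower bound in (b).

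**Step 2. The upper bounds in (b) and (c).** Let $t=\tau^{1+\epsilon}$ with $\epsilon>0$ small. The algorithm selects some $\hat U\in\mathcal U_a$ whose gradient agrees with all the observations. It returns the function $\hat\varphi=\varphi_t$ associated with $\hat U$. With $w=\nabla U-\nabla\hat U$, (3.3) gives
$$f-\mathcal L\hat\varphi=\hat\pi(f)+\hat u_t+\langle w,\nabla\hat\varphi\rangle .$$
Here $\|\hat u_t\|_\pi\to0$ by (8.5). By (3.3) and Lemma 6,
$$\|\nabla\hat\varphi\|_\pi^2\le Ct,\qquad|\nabla\hat\varphi(x)|+|\nabla^2\hat\varphi(x)|\le t\,(a+|x|)^C.\tag{8.6}$$
The complement of $A=A_{a^2}$ therefore contributes $o(1)$. It remains to bound
$$Z=\int_A|w|^2|\nabla\hat\varphi|^2d\pi .$$

We use a standard sampling inequality, noting that $\|w\|_{\mathcal H^s}\le1$. Let $K=K(d,s)$ be a large power of two. If $w$ has a zero in each of the $K^d$ congruent subcubes of a cube of side $h\le1$, then $|w|\le Ch^s$ on that cube. Indeed, $w$ is within $Ch^s$ of its Taylor polynomial $P$, and Markov's polynomial inequality gives $\sup|P|\le Ch^s+(C/K)\sup|P|$.

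In (b), evaluate on a regular grid in $A$. Then $Z\le a^Cn^{-2s/d}t$, which tends to zero if $\alpha>d/(2s)$ and $\epsilon$ is small.

In (c), there are at most $Cn\log n$ dyadic cubes of side at most one and $\pi$-mass at least $a^3/n$. Each is missed by the sample with probability at most $e^{-a^3}$. So with probability tending to one, all of them are hit. Near $A$, the density varies by a bounded factor on cubes of side $a^{-2}$.

For $x\in A$, apply the sampling inequality to a dyadic cube containing $x$, of side $h$, where $h^d$ is comparable to a large multiple of $a^3/(n\pi(x))$. If $h>a^{-2}$, use $|w|\le C$ instead. With $\vartheta=\min(1,2s/d)$, this gives
$$|w(x)|^2\le a^C\min\{1,(n\pi(x))^{-2s/d}\}\le a^C(n\pi(x))^{-\vartheta}.$$
Hölder's inequality and (8.6) yield
$$Z\le a^Cn^{-\vartheta}\Big(\int_A|\nabla\hat\varphi|^2d\pi\Big)^{1-\vartheta}\Big(\int_A|\nabla\hat\varphi|^2dx\Big)^{\vartheta}\le a^Cn^{-\vartheta}t^{1+\vartheta}.$$
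This tends to zero if $\alpha>1+1/\vartheta$ and $\epsilon$ is small.

**Step 3. A hard family for (c).** Let $\alpha<1+\max(1,d/(2s))$. Choose $\varrho\ge1$ and $\iota>0$ with
$$\alpha<\varrho+d\iota,\qquad\varrho+2s\iota<2.$$
If $2s\le d$, take $\varrho=1$ and $\iota$ just below $1/(2s)$. Otherwise take $\varrho$ just below $2$ and $\iota$ small.

On the cube $Q=a\sqrt{\varrho-1}\,e_2+[0,1/a]^d\subset S$, the density $\pi_a$ varies by a bounded factor, and $\pi_a(Q)=\tau^{-\varrho+o(1)}$. Split $Q$ into $N=\lceil\tau^\iota\rceil^d$ cubes $x_j+[0,h]^d$. Fix a non-zero $b\in C_c^\infty((0,1)^d)$. For $\omega\in\{\pm1\}^N$ put
$$\psi_\omega(x)=\varepsilon h\sum_j\omega_j\,b\big((x-x_j)/h\big),\qquad\varepsilon=h^s/(Ca),$$
with $C$ so large that $U_\omega=U_a+\psi_\omega\in\mathcal U_a$. Our choices give
$$n\pi_a(Q)=o(N),\qquad\varepsilon^2\tau^2\pi_a(Q)\to\infty.\tag{8.7}$$
Fix $\eta\in(0,1)$. Say that $\varphi$ *suits* $\omega$ if $\operatorname{Var}_{\pi_\omega}(f-\mathcal L_\omega\varphi)\le1-\eta$.

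**Step 4. For large $a$, no $\varphi$ suits two vectors that differ in at least $N/4$ places.** Suppose that $\varphi$ suits such $\omega$ and $\omega'$. In this step norms are taken in $L^2(\pi_a)$, and polynomial growth justifies the integrations by parts.

Since $\mathcal L_\omega\varphi$ has $\pi_\omega$-mean zero, $\|\mathcal L_\omega\varphi\|\le C$, and likewise for $\omega'$. Hence
$$T:=\|\mathcal L_a\varphi\|\le C+C\varepsilon\|1_Q\nabla\varphi\|,\qquad\|\langle\nabla\psi_\omega-\nabla\psi_{\omega'},\nabla\varphi\rangle\|\le C.\tag{8.8}$$

Let $\bar\varphi(x_1)$ be the Gaussian average of $\varphi$ over the other coordinates, and let $\varphi_\perp=\varphi-\bar\varphi$. This averaging is an orthogonal projection that commutes with $\mathcal L_a$. The Gaussian Poincaré inequality gives $\|\varphi_\perp\|\le\|\nabla\varphi_\perp\|$, so
$$\|\nabla\varphi_\perp\|^2=-\pi_a(\varphi_\perp\mathcal L_a\varphi_\perp)\le T\|\nabla\varphi_\perp\|.$$
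The flux $J=\nu\bar\varphi'$ satisfies $J'=\nu\,\mathcal L_a\bar\varphi$. By Cauchy–Schwarz, $|J(x_1)-J(0)|\le C\tau^{-1/2}T$ on $S$. Together these bounds give
$$\nabla\varphi=\frac{J(0)}{\nu(x_1)}e_1+E\quad\text{on }S,\qquad\|1_SE\|\le CT.\tag{8.9}$$

Put $\Theta=|J(0)|\,\tau\,\pi_a(Q)^{1/2}$. By (8.9), $\|1_Q\nabla\varphi\|\le C\Theta+CT$. Since $\varepsilon\to0$, the first bound in (8.8) gives $T\le C+C\varepsilon\Theta$. The signs differ on at least a quarter of the cells and $\partial_1b\not\equiv0$, so the second bound gives $\varepsilon\Theta\le C+C\varepsilon T$. Therefore $T\le C$ and $\varepsilon\Theta\le C$. By (8.7), $J(0)=o(1)$.

Using (8.9) once more,
$$|\pi_\omega(v\,\mathcal L_\omega\varphi)|=a\Big|\int_S\partial_1\varphi\,d\pi_\omega\Big|\le C|J(0)|+Ca\tau^{-1/2}T=o(1).$$
As $|v|\le1$ and $\pi_\omega(\tilde fv)\to1$, the variance of $f-\mathcal L_\omega\varphi$ is at least $1-o(1)$, uniformly in $\varphi,\omega,\omega'$. This is a contradiction.

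**Step 5. Counting.** By Step 4 and Hoeffding's inequality, each $\varphi$ suits at most a fraction $e^{-N/8}$ of the sign vectors. Draw $\omega$ uniformly, and let $N_Q$ be the number of sample points in $Q$.

Consider the reference experiment in which the sample comes from $\pi_a$, independently of $\omega$. Given the sample and the algorithm's own randomness, the output takes at most $2^{N_Q}$ values as $\omega$ varies. Since $\pi_a(e^{-\psi_\omega})\ge1-\pi_a(Q)$, the true experiment has density at most $\exp(N_Q+2n\pi_a(Q))$ with respect to the reference one. Hence
$$\mathbb P(\text{the output suits }\omega)\le\mathbb P(N_Q>N/50)+(2e)^{N/50}e^{2n\pi_a(Q)-N/8}.$$
Both terms tend to zero by (8.7) and Markov's inequality. Let $\eta\to0$ slowly, and for each $a$ pick an $\omega$ whose conditional probability is at most the average. This completes the proof. ∎

### 8.4. Auxiliary results

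We keep the notation (8.4) and write $A=A_{R+2}$. In the *network case*, the candidates $\Psi$ are all gradients of scalar networks in $\mathsf{NN}(\Lambda,q)$ and all $\mathbb R^d$-valued networks in that class. In the *algorithm case*, the only candidate is the field defined by the output.

**Lemma 4.** *In either case, with probability at least $1-e^{-q}$, for all candidates $\Psi$, all $c\in\mathbb R$, all $\lambda>0$ and all integers $k\ge1$,*
$$|\{x\in A:G(x)>\lambda\}|\le\Lambda^Ck^4\big(q\,2^{-kd}+2^{2ks}\mathcal E\lambda^{-2}\big).\tag{8.10}$$

*Proof.* Let $\pi_0\propto e^{-U_0}$. In the algorithm case, suppose first that the draws come from $\pi_0$, independently of $\xi$. Condition on them and on the algorithm's own randomness.

Fix $k$, a direction $i$, and a residue class of $\mathbb Z^d$ modulo $2\mathbb Z^d$. Let $\mathcal J$ be the set of $j$ in this class for which the cell $Q_j=2^{-k}(j+(0,1)^d)$ lies in $A$. The corresponding bumps have disjoint supports, and $\log(2|\mathcal J|)\le Ck\Lambda$. Condition on all signs except $\omega_j=\omega_{k,i,j}$, $j\in\mathcal J$.

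Let $U'$ be the potential with these signs replaced by zero, and let $r'=f-c-\operatorname{div}\Psi+\langle\nabla U',\Psi\rangle$. On $Q_j$,
$$r=r'+\delta_k\omega_j\Psi_i,\qquad\delta_k=c_0\delta k^{-2}2^{-ks}.$$

For $z\in(0,1)^d$, put $x_j=2^{-k}(j+z)$. To $(\Psi,c,\lambda)$ we associate a pattern $\varsigma\in\{0,\pm1\}^{\mathcal J}$. Set $\varsigma_j=0$ if $|\Psi_i(x_j)|\sqrt{\pi_0(x_j)}\le\lambda$. Otherwise let $\varsigma_j$ be the sign of $r'(x_j)\Psi_i(x_j)$, with zero counted as positive. When $\omega_j=\varsigma_j$, the two terms of $r(x_j)$ do not cancel, so
$$\omega_j=\varsigma_j\quad\Longrightarrow\quad r(x_j)^2\pi_0(x_j)>\delta_k^2\lambda^2.\tag{8.11}$$

Let $\mathcal P(z)$ be the set of patterns that can arise for some value of $(\omega_j)$. This set does not depend on $(\omega_j)$. We claim that
$$|\mathcal P(z)|\le e^{B_k},\qquad B_k=k\Lambda^Cq .$$
In the network case this follows from Lemma 8. In the algorithm case, each evaluation depends on at most one $\omega_j$, so there are at most $2^q$ possible outputs. Each output yields at most $(C|\mathcal J|)^2$ patterns as $(c,\lambda)$ varies. This proves the claim.

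For a fixed pattern, let $m(\varsigma)$ count its non-zero entries, and let $m'(\varsigma)$ count the $j$ with $\omega_j=\varsigma_j$. Then
$$\mathbb E\,e^{m/4-m'}=\big(e^{1/4}(1+e^{-1})/2\big)^m\le1.$$
Thus $Z(z)=\max_{\varsigma\in\mathcal P(z)}(m/4-m')$ satisfies $\mathbb Ee^{Z(z)}\le e^{B_k}$. By Jensen's and Markov's inequalities, $\int Z(z)\,dz\le2B_k$ except with probability at most $e^{-B_k}$.

On this event, fix any $(\Psi,c,\lambda)$ and integrate the inequality $m\le4Z+4m'$ over $z$. Multiplying by $2^{-kd}$ and using (8.11), we obtain
$$\Big|\Big\{x\in\bigcup_{j\in\mathcal J}Q_j:|\Psi_i|\sqrt{\pi_0}>\lambda\Big\}\Big|\le8B_k2^{-kd}+\frac4{\delta_k^2\lambda^2}\int_Ar^2d\pi_0 .$$
Sum over $i$ and the $2^d$ residue classes, and use $e^{-2}\le\pi/\pi_0\le e^2$ and $\delta\ge1/\Lambda$. This gives (8.10).

The total failure probability is at most $d2^d\sum_ke^{-B_k}\le e^{-3q}$. Finally, the experiment with draws from $\pi$ has density at most $e^{2q}$ with respect to the one just considered. ∎

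**Lemma 5.** *Suppose that (8.10) holds for all $k$ and $\lambda$, and that $\mathcal E\le1$. Suppose also that $2s<d$ or that $\Psi$ is the gradient of a $C^2$ function. Then for every $\eta\in(0,1]$,*
$$I\le(\Lambda/\eta)^Cq^{s/d}\sqrt{\mathcal E}+\eta .$$

*Proof.* If $\mathcal E=0$, letting $k\to\infty$ shows that $G=0$ on $A$. Otherwise, for $y\ge1$ take
$$\lambda=y\,q^{s/d}\sqrt{\mathcal E},\qquad k=\big\lceil\log_2\big(q^{1/d}y^{2/(d+2s)}\big)\big\rceil .$$
The right side of (8.10) is then at most $\Lambda^C(1+\log y)^4y^{-2d/(d+2s)}$.

Set $p=1$ if $2s<d$, and $p=d/(d+2s)$ otherwise. In both cases $p<2d/(d+2s)$. Integrating the tail bound and using $|A|\le\Lambda^C$, we get
$$\|G\|_{L^p(A)}\le\Lambda^Cq^{s/d}\sqrt{\mathcal E}.\tag{8.12}$$
This settles the case $2s<d$.

Now let $\Psi$ be a gradient. We use ellipticity to show that $G$ cannot concentrate on a small set. Put $\bar p=2+2/d$, define $\vartheta\in(0,1)$ by $\frac12=\frac{1-\vartheta}{\bar p}+\frac\vartheta p$, and let $m=\lceil1/\vartheta\rceil$. Set
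$$F=\chi^m\sqrt\pi\,\Psi,\qquad X=\|\chi^{m-1}G\|_{L^2}<\infty .$$

Identity (3.1) with $v=\chi^m$ gives $|c|\le C(1+X)$. Hence $\|1_A\mathcal S\Psi\|_\pi\le C(1+X)$. By the product rule and the symmetry of $\nabla\Psi$,
$$|\operatorname{div}F-\chi^m\sqrt\pi\,\mathcal S\Psi|+|\partial_iF_j-\partial_jF_i|\le\Lambda^C\chi^{m-1}G .$$
Every compactly supported $C^1$ field satisfies
$$\|\nabla F\|_{L^2}^2=\|\operatorname{div}F\|_{L^2}^2+\sum_{i<j}\|\partial_iF_j-\partial_jF_i\|_{L^2}^2 .$$
The Sobolev embedding $W^{1,2}(\mathbb R^d)\subset L^{\bar p}(\mathbb R^d)$ therefore gives $\|F\|_{L^{\bar p}}\le C+\Lambda^CX$.

Since $m-1\ge m(1-\vartheta)$, we have $\chi^{m-1}G\le|F|^{1-\vartheta}G^\vartheta$. For $\epsilon\in(0,1]$, Hölder's and Young's inequalities give
$$X\le\|F\|_{L^{\bar p}}^{1-\vartheta}\|G\|_{L^p(A)}^\vartheta\le\epsilon(C+\Lambda^CX)+\epsilon^{-1/\vartheta}\|G\|_{L^p(A)}.$$
Take $\epsilon=\eta\Lambda^{-C'}$ with $C'$ large, and absorb the term in $X$ into the left side. The claim follows from (8.12) and $I\le|A|^{1/2}X$. ∎

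## Appendix A. Regularity of the resolvent

Let $\mathcal X$ denote $\mathcal H^{s+2}$ when $s$ is not an integer, and $W^{s+2,2}$ when it is. The distinction is needed because Schauder estimates fail at integer orders.

We use the following interior estimate [8, Theorems 8.10 and 8.17, Corollary 6.3, Theorem 6.17]. Suppose that $\Delta v+\langle\mathbf b,\nabla v\rangle+b_0v=g$ weakly on the unit ball, and that the coefficients have $\mathcal H^s$-norm at most $C$. Then
$$\|v\|_{\mathcal X(B_{1/2})}+\|v\|_{C^2(B_{1/2})}\le C\big(\|v\|_{L^2(B_1)}+\|g\|_{\mathcal H^s(B_1)}\big).\tag{A.1}$$

**Lemma 6.** *Let $|f|\le1$, and let $H\ge1$ bound the $\mathcal H^s$-norms of $f$ and $\nabla U$ on $B_1(x)$. Put $\ell=1/(4H)$. Then $\pi$ varies by at most a factor $C$ on $B_{4\ell}(x)$. Moreover, if $t\ge1$ and $\mu$ is the Lebesgue average of $\varphi_t$ over $B_{4\ell}(x)$, then*
$$\|\varphi_t-\mu\|_{\mathcal X(B_{2\ell}(x))}+\|\varphi_t-\mu\|_{C^2(B_{2\ell}(x))}\le CH^C\Big(1+\min\big\{t,\|\nabla\varphi_t\|_{L^2(B_{4\ell}(x))}\big\}\Big).$$

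*Proof.* The first claim follows from $|\nabla U|\le\sqrt d\,H$. By (3.3), $v=\varphi_t-\mu$ solves $\mathcal Lv-v/t=\tilde f+\mu/t$, and $|\mu/t|\le2$. We have $|v|\le4t$, and the Poincaré inequality on the ball gives $\|v\|_{L^2}\le C\|\nabla\varphi_t\|_{L^2}$. Rescale $B_{4\ell}(x)$ to the unit ball. The coefficients then have norm at most $C$, so (A.1) applies. Scaling back costs a power of $H$. ∎

## Appendix B. Approximation and counting with neural networks

**Lemma 7.** *There are $L_0$ and linear operators $Q_h$, $0<h\le1$, with the following properties. They reproduce constants, and $Q_hv(x)$ depends only on the values of $v$ on $B_{Ch}(x)$. If $Ch\le\ell\le1$, then*
$$\|v-Q_hv\|_{W^{2,2}(B_\ell(x))}\le Ch^s\|v\|_{\mathcal X(B_{2\ell}(x))}.$$
*If $v$ is supported in $A_{R+2}$ with $R\ge1$, then $Q_hv\in\mathsf{NN}(L_0,C(R/h)^d)$.*

*Proof.* Take the tensor-product spline quasi-interpolant of degree $m=\lceil s\rceil+2$ on the grid $h\mathbb Z^d$ [14, Chapter 12]. It is local, is bounded in $L^2$, and reproduces polynomials of degree $m$. The error bound follows from the Bramble–Hilbert lemma and the inverse inequality on each cell.

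As in [5], ReCU networks compute products exactly:
$$x^3=\sigma(x)-\sigma(-x),\qquad 6x=(x+1)^3+(x-1)^3-2x^3,$$
$$6x^2=(x+1)^3-(x-1)^3-2,\qquad 4xy=(x+y)^2-(x-y)^2.$$
A univariate B-spline is a linear combination of $m+2$ shifts of $x^{m-3}\sigma(x)$. Each tensor-product B-spline is therefore a network of bounded size and fixed depth. The function $Q_hv$ is a combination of at most $C(R/h)^d$ of them. ∎

**Lemma 8.** *Let $\Lambda\ge2\vee\log q$. Fix $i$, vectors $x_j,y_j\in\mathbb R^d$ and numbers $f_j,p_j$, for $j\le N$. Let $\Psi$ range over the network candidates of Section 8.4, and let $(c,\lambda)$ range over $\mathbb R^2$. Then the $3N$ quantities*
$$f_j-c-\operatorname{div}\Psi(x_j)+\langle y_j,\Psi(x_j)\rangle,\qquad p_j\Psi_i(x_j)\pm\lambda$$
*take at most $\exp(\Lambda^Cq\log(2N))$ sign vectors.*

*Proof.* We use Warren's bound [17] in the version that allows zero signs [7]: $m$ polynomials of degree at most $\Delta$ in $k$ real variables take at most $(Cm\Delta)^k$ sign vectors, with $C$ absolute. We apply it layer by layer, following [4].

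After deleting units with no outgoing weight, we may assume that every hidden layer has at most $q$ units. There are then at most $e^{C\Lambda q}$ choices of the depth and of the positions of the non-zero parameters. Fix one choice.

Once the signs of all earlier pre-activations at all the points $x_j$ are fixed, those of the next layer are at most $qN$ polynomials of degree at most $4^\Lambda$ in the parameters. Each of $\sigma,\sigma',\sigma''$ is a polynomial once the sign of its argument is known. So after the last hidden layer, the chain rule makes the $3N$ quantities polynomials of degree at most $4^\Lambda$ in the parameters and $(c,\lambda)$.

There are at most $\Lambda+1$ stages, and each multiplies the count by at most $(CqN4^\Lambda)^{q+2}$. ∎
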